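# Planar Evolutionary Networks can be Learned in Polynomial Time in the Cavender-Farris-Neyman Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

An evolutionary network generalises an evolutionary tree by allowing lineages to merge. Cryan, Goldberg and Goldberg showed that two-state evolutionary *trees* can be PAC-learned without any condition on their parameters. We show that, in the symmetric (Cavender-Farris-Neyman) model, the same is true of all networks that can be drawn in the plane with their leaves on the outer face. The topology and the order of the leaves are unknown, the parameters are arbitrary, and the running time does not depend on the number of hidden nodes or merging events. More generally, the algorithm learns every distribution whose moments are Pfaffians in some unknown order of the variables. This class includes the boundary distribution of every zero-field planar spin glass. If asymmetric edges are allowed, or if a single node is exempted from planarity, learning becomes at least as hard as learning sparse parities with noise.

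## 1 Introduction

Hybridisation and gene transfer give a species more than one line of ancestry. The Cavender-Farris-Neyman model has a standard extension which allows for this (see [9]). An *evolutionary network* is a directed acyclic graph with a single root. Every other node either has one parent, or has two parents and one child, in which case it is a *reticulation*. The $n$ nodes without children are the leaves. Each edge carries a flip probability in $[0,1]$, and each reticulation carries a probability distribution on its two incoming edges.

To generate a sample, the root is given a uniformly random *spin* in $\{-1,1\}$. Each reticulation picks one of its incoming edges at random. Each node then inherits the spin of its parent along the chosen edge, negated with the flip probability of that edge. The output is the vector $\sigma\in\{-1,1\}^n$ of spins at the leaves.

We call a network *planar* if it can be drawn without crossings and with all its leaves on the outer face. (The usual names are *outer-labelled planar* and *terminal planar* [21, 22].) This class contains all trees and all networks with disjoint cycles. It also contains grids of reticulations of any size.

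We use the distribution learning model of Kearns et al. [17]. The variation distance between $\mu$ and $\mu'$ is $\|\mu-\mu'\|=\sum_\sigma|\mu(\sigma)-\mu'(\sigma)|$.

**Theorem 1** *There is an algorithm which, given samples from any planar evolutionary network with $n$ leaves, runs in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ and, with probability at least $1-\delta$, outputs a hypothesis within variation distance $\epsilon$ of the target. The hypothesis can be sampled, and its probabilities evaluated, in polynomial time.*

The algorithm is told nothing about the network, whose size need not be bounded in terms of $n$. Its hypothesis is specified by a matrix and a cyclic order of the leaves, and is not itself a network. By [8, Lemma 2], the theorem also holds for Kullback-Leibler divergence.

Theorem 1 is a case of a more general result. A *chord* is a pair of distinct leaves. Two disjoint chords *cross* in a cyclic order $\pi$ if their ends alternate. For a symmetric matrix $C$, and with $\sigma_U=\prod_{i\in U}\sigma_i$, put

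$$P[C,\pi](\sigma)=2^{-n}\sum_{U}\sigma_U\sum_{M}(-1)^{\mathrm{cr}(M)}\prod_{e\in M}C_e. \tag{1}$$

Here $U$ ranges over sets of leaves, $M$ ranges over the perfect matchings of $U$, and $\mathrm{cr}(M)$ counts the crossing pairs of chords of $M$. The inner sum is a Pfaffian. We call a probability distribution *Pfaffian* if it equals $P[C,\pi]$ for some $C$ and $\pi$. In that case $C_{ij}=\mathrm{E}[\sigma_i\sigma_j]$.

**Theorem 2** *The conclusion of Theorem 1 holds for every Pfaffian distribution, with $C$ and $\pi$ both unknown.*

For trees, Cryan, Goldberg and Goldberg [8] were able to allow *asymmetric* edges, whose flip probability depends on the incoming spin. The next theorem, proved in the Appendix, indicates that for networks we can drop neither symmetry nor planarity.

**Theorem 3** *Suppose that one of the following classes of networks, with $O(n)$ nodes, can be learned in polynomial time with a hypothesis that can be evaluated in polynomial time:*

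*(a) planar networks in which edges may be asymmetric;*

*(b) networks with symmetric edges which become planar when the root is deleted.*

*Then parities of $k$ out of $n$ variables can be learned from uniform examples with noise rate $1/4$ in time $\mathrm{poly}(n,2^k)$.*

The known algorithms for the latter problem take time $n^{\Omega(k)}$ (see [26]).

Subsection 1.1 reviews earlier work and Subsection 1.2 outlines the algorithm. Subsection 1.3 relates networks to spin glasses and deduces Theorem 1 from Theorem 2.

### 1.1 Previous Work and Its Relation to This Paper

Farach and Kannan [11] gave the first PAC-learning algorithm for symmetric trees, under a lower bound on the correlations between leaves. Cryan, Goldberg and Goldberg [8] learned all two-state trees. Mossel and Roch [20] treated larger alphabets under a nonsingularity condition, and showed that four-state trees can encode noisy parity without it. Choo, Dagan, Daskalakis and Kandiros [7] reduced the number of samples for symmetric two-state trees. They used the fact that pairwise correlations determine the distribution of such a tree in a stable way. Lemma 6 below extends their estimate for a fixed topology.

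We know of no earlier PAC-learning result for networks with unboundedly many reticulations. Work on networks has concentrated on what the *exact* distribution determines. Cummings, Gross, Hollering, Martin and Nometa [9] found the Pfaffian structure for networks with a single cycle. Rhodes, Baños, Xu and Ané [22] showed that the cyclic order around each biconnected piece of a planar network can be identified from information about four leaves at a time. For undirected models with hidden variables and cycles, the algorithms of [2] and [6] assume, respectively, large girth with decay of correlations, and ferromagnetic couplings with bounded degrees. Galashin and Pylyavskyy [12] described the exact boundary correlations of planar *ferromagnetic* Ising models with a given boundary order.

Our closest combinatorial predecessor is the paper of Keijsper and Pendavingh [18]. They reconstruct networks with disjoint cycles by writing "these two chords do not cross" as a linear equation modulo 2 and decomposing the solution space along splits. We take both ideas from them. Their method is guaranteed to succeed when there is an equation for every four leaves, and with arbitrary gaps their problem is NP-complete [14]. Samples necessarily leave such gaps, because the relevant quantities may be tiny or nearly equal. Our main task is to show that whatever the samples leave undecided has little effect on the distribution.

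### 1.2 A Synopsis of the Method

The algorithm estimates the moments of order two and four. These show that certain pairs of chords do not cross. Following [8], it then groups the leaves into *related sets*, which are connected by correlations that are not too small. In a tree, different related sets are almost independent. Here they need not be, because their chords may cross. We use circle graph recognition to find out how they are interleaved.

Inside each related set we solve a linear system modulo 2 and decompose its solution space into a tree. We prove two structural facts. Across each edge of this tree, the correlation matrix is close to having rank one. At each node where the order is still ambiguous, the normalised correlations are close to constant up to sign.

It follows that the true order can be changed into the chosen one by a sequence of "flips" across cuts of nearly rank one. An exact rank-one flip does not change (1), and (1) is stable under small changes to $C$. Together these bound the variation distance.

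### 1.3 Evolutionary Networks and Planar Spin Glasses

A zero-field Ising model on a graph gives each assignment of spins a probability proportional to $\exp(\sum_{uv}J_{uv}\sigma_u\sigma_v)$. It is a ferromagnet if all $J_{uv}\ge0$, and a spin glass if the signs are unrestricted. We use the following theorem of Groeneveld, Boel and Kasteleyn [15] (see also [1, Theorem 1.1]). *If the graph is planar, the spins on one face have distribution $P[C,\pi]$, where $\pi$ is their order around the face and $C$ is their correlation matrix.* Both sides are analytic in the couplings, so this holds for couplings of either sign. Theorem 2 therefore learns any planar spin glass from its boundary.

**Lemma 4** *The distribution of a planar evolutionary network is Pfaffian.*

**Proof:** By continuity we may assume that all flip probabilities lie in $(0,1)$. The joint distribution of all nodes is a product of conditional probabilities. Each is a positive function of two or three spins, and is unchanged when they are all negated. Its logarithm is therefore a constant plus a linear combination of products of two spins.

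This gives an Ising model on the network, with one extra edge between the parents of each reticulation. Draw that edge alongside the two incoming edges, on the side away from the outgoing edge. The graph stays planar and the leaves stay on the outer face. □

Theorem 1 follows from Lemma 4 and Theorem 2.

Negative couplings are essential here. Let leaves $a$ and $c$ have independent spins, and let $b$ copy one of the two at random. Then $C_{ab}=C_{bc}=1/2$ and $C_{ac}=0$, whereas trees and ferromagnets satisfy $|C_{ac}|\ge|C_{ab}C_{bc}|$. So correlations no longer behave like distances.

Nor do correlations determine a Pfaffian distribution. Both choices of sign in $(1+\frac13\sigma_1\sigma_2+\frac13\sigma_3\sigma_4\pm\frac19\sigma_1\sigma_2\sigma_3\sigma_4)/16$ give Pfaffian distributions.

## 2 The Algorithm

Let $\mu=P[C,\pi]$ be the target. We may assume that $\epsilon\le1$ and, by adding independent leaves, that $n\ge4$. Put

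$$\tau=\frac{\epsilon}{3000\,n^5},\qquad \eta=\tau^{42}.$$

These values are chosen for ease of checking. We often absorb constants and powers of $n$ into one factor of $\tau$. A *quartet* is a set of four leaves. It has three *pairings* into two chords $e,f$, and the *product* of such a pairing is $C_eC_f$.

We will embed the cyclic orders in an affine space. A *tournament* $t$ assigns $t_{ij}\in\mathbb F_2$ to ordered pairs of distinct leaves, with $t_{ij}+t_{ji}=1$. For disjoint chords define

$$\mathrm{cr}_t(ij,kl)=t_{ik}+t_{il}+t_{jk}+t_{jl}.$$

This is symmetric in the two chords. It is also *additive*: $\mathrm{cr}_t(ik,f)=\mathrm{cr}_t(ij,f)+\mathrm{cr}_t(jk,f)$. We identify a cyclic order with a tournament by cutting it anywhere and setting $t_{ij}=0$ when $i$ precedes $j$. Then $\mathrm{cr}_t$ records its crossings. Formula (1) defines a real function $P[C,t]$ for any tournament.

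The values of $\mathrm{cr}_t$ on the three pairings of a quartet sum to 1. They thus form one of the four *patterns* $100,010,001,111$. We say that $t$ *twists* the quartet if the pattern is $111$. For a leaf $r$, let $t^r_{jk}=t_{jk}+t_{rj}+t_{rk}$. This is a tournament on the other leaves.

**Observation 5** *If $t$ twists no quartet, then $t^r$ is transitive, and $t$ has the same crossings as the cyclic order consisting of $r$ followed by $t^r$. The crossings determine $t^r$ up to reversal.*

**Proof:** We have $\mathrm{cr}_t(ri,jk)=t^r_{ij}+t^r_{ik}$. Hence $\{r,i,j,k\}$ is twisted exactly when $ijk$ is a directed triangle of $t^r$. The rest follows from the same formula and additivity. □

The difference of two tournaments is a graph, that is, a symmetric array $u$ over $\mathbb F_2$. Write $u(ijk)=u_{ij}+u_{jk}+u_{ik}$. Then

$$\mathrm{cr}_{t+u}(ij,kl)=\mathrm{cr}_t(ij,kl)+u(ijk)+u(ijl),\qquad (t+u)^r_{jk}=t^r_{jk}+u(rjk). \tag{2}$$

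To *flip* a set $X$ is to add the complete graph on $X$. This adds $|e\cap X|\,|f\cap X|$ to $\mathrm{cr}_t(e,f)$.

Say that a function $P'$ is obtained from $P$ *at cost* $c$ if $P'=(I+\Delta_1B_1)\cdots(I+\Delta_kB_k)P$, where the $B_i$ are linear maps that do not increase $\|\cdot\|$, and $\sum_i|\Delta_i|\le c$. Costs add under composition, and

$$\|P'-P\|\le(e^c-1)\|P\|. \tag{3}$$

**Lemma 6** *For any $C$ and $t$, adding $\Delta$ to one entry $C_{ij}=C_{ji}$ changes $P[C,t]$ at cost $|\Delta|$.*

**Proof:** Let $B$ act on a function of $\sigma$ in three stages. It averages over $\sigma_i$ and $\sigma_j$, negates each other argument $\sigma_k$ with $t_{ik}\ne t_{jk}$, and multiplies by $\sigma_i\sigma_j$. (This is the pair creation operator of Jordan and Wigner [16].) None of the stages increases the norm.

The map $B$ sends $\sigma_U$ to zero if $U$ meets $\{i,j\}$, and otherwise to $(-1)^m\sigma_{U\cup\{i,j\}}$, where $m=\sum_{k\in U}(t_{ik}+t_{jk})$. For every perfect matching $M$ of $U$ we have $m=\sum_{f\in M}\mathrm{cr}_t(ij,f)$. So $BP[C,t]$ is the coefficient of $C_{ij}$ in (1), and the new function is $(I+\Delta B)P[C,t]$. □

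Let $A^t$ be the skew-symmetric matrix with entries $(-1)^{t_{ij}}C_{ij}$. The case $\gamma=0$ of the next lemma is a form of a known operation that preserves principal minors [19, 5].

**Lemma 7** *Suppose that the block of $A^t$ with rows in $X$ and columns outside $X$ is entrywise within $\gamma$ of a matrix of rank at most one. Then flipping $X$ changes $P[C,t]$ at cost $n^2\gamma/2$.*

**Proof:** The block has at most $n^2/4$ entries. By Lemma 6 we can alter them, flip, and alter them back. So it suffices to show that the flip has no effect when $\gamma=0$.

List a matching $M$ of $U$ chord by chord as $v_1,v_2,\ldots$. Its term in (1) is
$$(-1)^{\sum_{p<q}t_{v_pv_q}}\;A^t_{v_1v_2}A^t_{v_3v_4}\cdots.$$
The sign in front changes whenever two adjacent entries of the list are exchanged. So it is the sign of the permutation $v_1,v_2,\ldots$, up to a factor depending only on $U$.

Now fix the chords of $M$ lying inside $X$ or outside $X$, and sum over the ways of choosing the $k$ remaining chords, which join the two sides. The result is a multiple of a $k\times k$ minor of the block, so it vanishes if $k\ge2$. The flip multiplies this sum by $(-1)^{\binom k2}$, which is 1 if $k\le1$. □

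### 2.1 Step 1: Estimate the moments of pairs and quartets

Estimate $\mathrm E[\sigma_U]$ within $\eta/24$ for all $U$ of size two or four. By Hoeffding's inequality, $O(\eta^{-2}\log(n/\delta))$ samples suffice with probability $1-\delta$. We assume from now on that this step succeeds. Write $\hat C$ for the estimate of $C$.

By (1), the moment of a quartet is the sum of its three products minus twice the product $p$ of its crossing pairing. So for each pairing we can estimate $C_eC_f-p$ within $\eta/4$. Call the pairing *certified* if this estimate exceeds $\eta/4$ in absolute value.

**Observation 8** *A certified pairing does not cross in $\pi$. Two uncertified pairings of the same quartet have products within $\eta$ of each other.*

### 2.2 Step 2: Group the leaves into related sets

There are fewer than $n^2$ chords. So $[2\tau,3\tau]$ contains an open interval of length $\tau/n^2$ in which no $|\hat C_e|$ lies. Call a chord *strong* if $|\hat C_e|$ is above this interval, and *weak* otherwise. Strong chords have $|C_e|\ge\tau$, and weak chords have $|C_e|\le3\tau$. The *related sets* are the components of the graph of strong chords.

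**Observation 9** *For chords $e$ and $f$ lying inside two different related sets, we can determine whether $e$ crosses $f$ in $\pi$.*

**Proof:** By additivity we may assume that $e$ and $f$ are strong. The other two pairings of their quartet consist of weak chords. Their products are therefore smaller in absolute value than $C_eC_f$ by at least $\tau^2/(2n^2)>\eta$. By Observation 8, $e$ crosses $f$ exactly when their pairing is uncertified. □

### 2.3 Step 3: Find out how the related sets are interleaved

A *diagram* is a cyclic order on a finite set of points which is partitioned into *polygons*, each with at least two points. Two diagrams with the same polygons are *equivalent* if they agree on whether $e$ crosses $f$ whenever $e$ and $f$ are chords of different polygons. We regard $\pi$ as a diagram whose polygons are the related sets. (Related sets of size one are set aside, and inserted anywhere at the end.) Observation 9 gives us the equivalence class of $\pi$.

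Two polygons *meet* if a chord of one crosses a chord of the other. Delete a polygon $S$, and join the remaining polygons when they meet. The union of the polygons in one component is a *bridge* of $S$. The points of a bridge $B$ divide $S$ into *runs*: two points of $S$ are in the same run if one of the arcs between them avoids $B$.

To *expand* a polygon, choose a base point $o$ in it. Replace $o$ by a cluster of nearby points, and join these to the other points of the polygon by non-crossing chords, called *spokes*. Then add a short chord, the *guard*, whose ends lie just on either side of the cluster. The guard crosses its own spokes and nothing else. All crossings after expansion are determined by the equivalence class of the diagram.

The following lemma is in the spirit of the uniqueness theorem for prime circle graphs [4].

**Lemma 10** *In equivalent diagrams, a bridge $B$ of $S$ has the same runs, in the same cyclic order up to reflection.*

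**Proof:** Since $B$ is connected, two points of $S$ are in different runs exactly when their chord crosses a chord of some polygon in $B$. So the runs are the same.

If their cyclic orders differ, there are points from four different runs with order $a,b,c,d$ in one diagram and $a,b,d,c$ in the other. In either diagram, let $I$ be the arc between $a$ and $b$, let $J$ be the arc between $c$ and $d$, and call the other two arcs *side arcs*. Each of the four arcs contains a point of $B$.

Expand the polygons of $B$. This gives a connected family of chords with distinct ends. Each chord divides $\{a,b,c,d\}$ in the same way in both diagrams, so none joins $I$ to $J$. Thus a chord has exactly one end in $I$ if and only if it cuts off just $a$ or just $b$, and similarly for $J$. Chords of both kinds exist, by connectedness.

Take a shortest sequence $f_0,\ldots,f_k$, each chord crossing the next, from a chord of the first kind to one of the second. The same sequence serves for both diagrams. By minimality, only consecutive chords cross. Also, all their ends lie on side arcs, except for one end $p\in I$ of $f_0$ and one end $q\in J$ of $f_k$.

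For $i<k$, let $x_i$ be the end of $f_i$ on the side of $f_{i+1}$ away from $p$. Let $y_{i+1}$ be the end of $f_{i+1}$ on the side of $f_i$ away from $q$. One of the arcs between $x_i$ and $y_{i+1}$ contains neither $p$ nor $q$, so these two points lie on the same side arc.

For $0<i<k$, the chord $f_{i-1}$ lies on the same side of $f_{i+1}$ as $p$, and $f_{i+1}$ lies on the same side of $f_{i-1}$ as $q$. Hence $x_i\ne y_i$, and these are the two ends of $f_i$. They lie on different side arcs exactly when $f_i$ separates $a,b$ from $c,d$.

It follows that $x_0$ and $y_k$ share a side arc in both diagrams or in neither. But $x_0$ is on the side arc next to the point cut off by $f_0$, and $y_k$ is on the side arc next to the point cut off by $f_k$. Exchanging $c$ and $d$ changes whether these arcs coincide. This is a contradiction. □

**Lemma 11** *Let $S$ be a polygon of a diagram $D$, with bridges $B_1,\ldots,B_m$. Suppose that we are given diagrams $D_j$ on $S\cup B_j$, equivalent to the restrictions of $D$, which all induce the same order on $S$. Then in polynomial time we can merge them into a diagram which is equivalent to $D$ and restricts to each $D_j$.*

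**Proof:** We must place the bridges in the gaps between the points of $S$ so that no two of them interleave. A bridge with only one run can be inserted at the end as a consecutive block, so we ignore such bridges.

Cut the circle at a point $o\in S$. The *span* of a bridge is the interval from its first point to its last. Let $I_j$ be the set of points of $S$ in the span of $B_j$. This is the complement of the run containing $o$. By Lemma 10 it is the same in $D_j$ as in $D$.

Bridges are connected and do not meet, so they do not interleave in $D$. Hence either $I_j$ and $I_k$ are disjoint, or $I_k\subseteq I_j$ and $I_k$ lies within a run of $B_j$, or vice versa. Sort the bridges by increasing $|I_j|$, breaking ties by decreasing number of runs. Then $I_k$ lies within a run of $B_j$ whenever $k<j$.

Insert the bridges in this order. A gap used by $B_j$ is not between two points of an earlier $I_k$. So an earlier span which reaches this gap either starts or ends there. Those that end there are disjoint from those that start there, because the earlier bridges do not interleave. The gap therefore has a position outside all earlier spans, and we put the relevant points of $B_j$ in that position. Then $B_j$ interleaves with no earlier bridge. □

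**Lemma 12** *In polynomial time we can find, for each related set $S$, a family $\mathcal I(S)$ of intervals of $\pi|_S$ with the following property. Given any cyclic orders $\pi_S$ of the related sets in which the members of $\mathcal I(S)$ are intervals, we can construct in polynomial time a diagram equivalent to $\pi$ which induces each $\pi_S$ up to reflection.*

**Proof:** We first find some diagram equivalent to $\pi$. Imagine expanding all polygons of $\pi$. We know which of the resulting chords cross. Circle graph recognition [24] finds, in polynomial time, a chord diagram with any prescribed crossing graph that has one. Apply it, and regard each chord as a polygon.

Now restore the related sets one at a time. When we come to $S$, its spokes are linearly ordered along its guard, and each bridge of $S$ lies on one side of the guard. For each bridge, label the ends of the spokes on that side by the corresponding leaves, and put the base point of $S$ on the other side. After reflecting where necessary, we have diagrams $D_j$ as in Lemma 11. Here $D$ is $\pi$ with the sets still waiting to be restored expanded. Merge the $D_j$ and continue.

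From the final diagram, read off all runs of all bridges of $S$, and all unions of two consecutive runs of a bridge. Let $\mathcal I(S)$ consist of these sets. By Lemma 10 they are intervals of $\pi|_S$.

If they are intervals of $\pi_S$, then the runs of each bridge $B$ occur in $\pi_S$ in the correct cyclic order, up to reflection. We can therefore make the diagram on $S\cup B$ induce $\pi_S$, by reflecting it if necessary and permuting points within runs. Both operations preserve equivalence. Merge the results by Lemma 11. The orders of the other related sets change at most by reflection, so we can do this for each $S$ in turn. □

### 2.4 Step 4: For each related set $S$, choose a cyclic order $\pi_S$

If $|S|\le3$, choose any order. For the rest of this section, fix $S$ with $|S|\ge4$. All leaves mentioned belong to $S$.

#### 2.4.1 Constructing the tree $T(S)$ and the order $\pi_S$

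Impose the linear equation $\mathrm{cr}_t(e,f)=0$ for every certified pairing. Impose it also whenever $e\subseteq I$ and $f\subseteq S\setminus I$ for some $I\in\mathcal I(S)$. The solutions form an affine space of tournaments on $S$ which contains $\pi|_S$.

On each quartet the solutions take one, two or four patterns. If they take exactly two and one of these is $111$, then the other is the true pattern, and we add equations enforcing it. This lowers the dimension, so after fewer than $n^2$ repetitions we have:

$$\text{if some solution twists a quartet, then the solutions take all four patterns on it.} \tag{4}$$

Let $K$ be the vector space of differences of solutions. The *colour* $\kappa(ijk)$ of a triple is the linear functional $u\mapsto u(ijk)$ on $K$. Put $\kappa(ij,kl)=\kappa(ijk)+\kappa(ijl)$. By (2), $\kappa(e,f)\neq0$ exactly when the solutions disagree about $\mathrm{cr}(e,f)$.

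The function $\kappa(e,f)$ is symmetric and additive. Its values on the three pairings of a quartet sum to zero. They all vanish exactly when the four triples of the quartet have the same colour. A pairing with $\kappa\ne0$ is uncertified, so Observation 8 gives the following.

**Observation 13** *If one pairing of a quartet has $\kappa\ne0$, then so does another, and any two such pairings have products within $\eta$. In particular, $\kappa(e,f)=0$ if $C_eC_f$ differs from both other products by more than $\eta$.*

A partition $X|Y$ of $S$ is a *split* if $\kappa(e,f)=0$ for all chords $e\subseteq X$ and $f\subseteq Y$. By additivity it is enough to check this for the edges of a connected spanning graph on each side. A split is *nontrivial* if both sides have at least two elements.

We can search for a nontrivial split in polynomial time. For each choice of $a,a',b$, start from $X=\{a,a'\}$, and repeatedly add any $y\ne b$ with $\kappa(ax,by)\ne0$ for some $x\in X\setminus\{a\}$. This gives the smallest side of a split which contains $a,a'$ and avoids $b$.

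We now build a tree with leaf set $S$ in which every edge defines a split, in the usual manner of decomposition theory [10]. Start with a star. The *branches* of an internal node are the leaf sets of the components left by deleting it. The colour of a triple taken from three different branches depends only on those branches. So the branches themselves carry a colouring. If that colouring has a nontrivial split, the corresponding partition of $S$ is a split, and we divide the node into two accordingly.

When this process stops, each internal node either has degree three or is *prime*: it has at least four branches, and they have no nontrivial split. Finally, contract all edges between nodes of degree three which have the same colour. Call the result $T(S)$. Each of its internal nodes is either prime or *uniform*, meaning that all triples of its branches have one colour. Adjacent uniform nodes have different colours.

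Fix one solution $t$. At each internal node, pick a leaf from each branch. If $t$ twists no quartet of these leaves, order the branches cyclically as $t$ does (Observation 5). Otherwise order them arbitrarily. Draw $T(S)$ in the plane with these orders at its nodes, and let $\pi_S$ be the resulting cyclic order of the leaves.

This completes the step. At a uniform node all solutions agree, so the chosen leaves are ordered as in $\pi$, up to reflection. The remainder of Section 2.4 analyses the edges and the prime nodes.

#### 2.4.2 The sizes of the correlations at a prime node

For a prime node with branches $X_i$, let $W_{ij}$ be the largest $|C_{xy}|$ with $x\in X_i$ and $y\in X_j$.

**Lemma 14** *Let $\tau^6\le\omega\le1$. If $W_{rj}\ge\omega$ for two different branches $j$, then $W_{rj}\ge\omega\tau^2/2$ for every $j\ne r$.*

**Proof:** The pairs with $W_{ij}\ge\tau$ form a connected graph. Observation 13 holds for $W$, as we see by maximising over the choice of one leaf in each of four branches.

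For each $i$ in turn, multiply row and column $i$ by the largest factor that keeps all entries at most 1. Each factor lies in $[1,1/\tau]$. For the rest of the proof, $W$ denotes the scaled matrix. Every row of it contains a 1, and Observation 13 holds for it with $\tau^{38}$ in place of $\eta$. It suffices to show that $W_{rj}\ge\omega/2$ for all $j\ne r$.

Put $\xi=1/(10n^3)$. We first prove that, for distinct $a,b,y$,

$$W_{ab}\ge\omega/2\quad\text{implies}\quad W_{ab}\le(1+\xi)\max(W_{ay},W_{by}). \tag{5}$$

Let $c=W_{ab}$. For $y,z\notin\{a,b\}$, define
$$\rho_y=\max(W_{ay},W_{by},\tau c/2),\qquad \phi(yz)=\frac{c\,W_{yz}}{\rho_y\rho_z}.$$
Let $g=\xi/n^2$, and choose $\lambda\in[1+g,1+\xi]$ so that no value of $\phi$ lies in $(\lambda-g,\lambda)$. Let $H$ be the graph of pairs with $\phi\ge\lambda$.

Suppose that $H$ has a component $D$ with at least two vertices, and let $f=yz$ be any edge of $H$ in $D$. We compare $W_eW_f$ with the other two products of the quartet, for three kinds of pair $e$ outside $D$.

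1. Let $e=ab$. Then $W_eW_f\ge\lambda\rho_y\rho_z$, and the other products are at most $\rho_y\rho_z$.
2. Let $e$ be $as$ or $bs$, with $W_e=\rho_s$. Then $W_eW_f\ge\lambda\rho_s\rho_y\rho_z/c$, and the other products are at most $(\lambda-g)\rho_s\rho_y\rho_z/c$.
3. Let $e=ss'$ be an edge of $H$. Then $W_eW_f\ge\lambda^2\rho_s\rho_{s'}\rho_y\rho_z/c^2$, and the other products are at most $(\lambda-g)^2\rho_s\rho_{s'}\rho_y\rho_z/c^2$.

In each case the difference is at least $g(\tau\omega/4)^4\ge\tau^{29}$. So $\kappa(e,f)=0$.

These pairs $e$ connect the complement of $D$. To see this, call $s\notin\{a,b\}$ *far* if $W_{as}$ and $W_{bs}$ are both less than $\tau c/2$. Vertices that are not far are reached by the second kind of pair. From a far vertex, follow a path of pairs with $W\ge\tau$ to the first vertex that is not far. That vertex is neither $a$ nor $b$. Every pair on the way has a far end, so it has $\phi\ge2$ and belongs to $H$.

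Thus $D$ is one side of a nontrivial split, which is impossible at a prime node. So $H$ has no edges. Given $y$, take $z$ with $W_{yz}=1$. If $z\in\{a,b\}$, then (5) is clear. Otherwise $c\le(1+\xi)\rho_y$. This forces $\rho_y>\tau c/2$, and (5) follows.

Next choose $\theta'<\theta$ in $[\omega/2,\omega]$, with $\theta-\theta'=\omega/(2n^2)$, so that no entry of $W$ lies strictly between them. Let $R$ be the component of $r$ in the graph of pairs with $W\le\theta'$. Applying (5) along paths gives $W_{ii'}\le(1+\xi)^n\theta'$ for all $i,i'\in R$. Moreover,
$$(1+\xi)^{n+2}\theta'\le\theta-\omega/(4n^2).$$
In particular, the two branches in the statement lie outside $R$.

Let $i,i'\in R$ and $j,j'\notin R$, and put $m=\max(W_{ij},W_{i'j'})$. Both of these entries are at least $\theta$. Two applications of (5) give $W_{jj'}\le(1+\xi)^2m$. Hence
$$W_{ii'}W_{jj'}\le\Big(\theta-\frac{\omega}{4n^2}\Big)m\le W_{ij}W_{i'j'}-\frac{\omega^2}{8n^2}.$$
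The same holds with $j$ and $j'$ exchanged, so $\kappa(ii',jj')=0$. Thus $R$ is a side of a split. Since the node is prime, $R=\{r\}$, as required. □

#### 2.4.3 The edges of $T(S)$

Chords $ax$ and $by$ are *apart* if some edge of $T(S)$ separates $a,x$ from $b,y$. Then $\kappa(ax,by)=0$. Their *minor* is $C_{ab}C_{xy}-C_{ay}C_{xb}$. They are *locked* if they are apart and there is a colour $c$ such that:

- all four triples in $\{a,x,b,y\}$ have colour $c$;
- for every other leaf $z$, at least one of the triples $abz$, $ayz$, $xbz$, $xyz$ has colour $c$.

**Lemma 15** *Chords $ax$ and $by$ which are apart are locked in each of the following cases:*

*(a) they cross in $\pi$;*

*(b) some $I\in\mathcal I(S)$ contains exactly one end of each;*

*(c) their minor is at least $\tau^{20}$ in absolute value.*

**Proof:** We start with the first condition. In case (a), all solutions have $\mathrm{cr}(ax,by)=1$. By (4) none twists the quartet, so they all have the same pattern on it. In case (b), the set $I$ supplies a second pairing with $\kappa=0$. In case (c), the other two pairings have equal values of $\kappa$, and these vanish by Observation 13. So in each case the four triples have a common colour $c$.

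In cases (a) and (b), let $z$ be another leaf. By symmetry, assume that it is on the same side of the separating edge as $a$ and $x$. The hypothesis still holds when $ax$ is replaced by one of $az$ and $xz$, say $az$. By the previous paragraph, $\kappa(abz)=\kappa(aby)=c$.

In case (c), name the leaves so that $|C_{ab}C_{xy}|\ge\tau^{20}/2$. Let $Z$ be the set of leaves $z$ for which the second condition fails, and take $z\in Z$. Then $\kappa(ab,xz)$ and $\kappa(xb,az)$ are nonzero, so $|C_{ab}C_{xz}-C_{xb}C_{az}|\le\eta$. The same holds with $y$ in place of $b$. Solving these two linear relations gives $|C_{az}|,|C_{xz}|\le2\eta/\tau^{20}=2\tau^{22}$. By symmetry, the same bound holds for $C_{bz}$ and $C_{yz}$.

Let $zw$ be a strong chord. Then $w\notin\{a,x,b,y\}$. We have $|C_{ab}C_{zw}|\ge\tau^{21}/2$, while the other two products of this quartet are at most $2\tau^{22}$ in absolute value. So $\kappa(ab,zw)=0$, and hence $\kappa(abw)\ne c$. Likewise $\kappa(xyw)\ne c$.

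If $w$ is on the side of $a$ and $x$, then $\kappa(ayw)=\kappa(abw)$ and $\kappa(xbw)=\kappa(xyw)$. If $w$ is on the other side, then $\kappa(xbw)=\kappa(abw)$ and $\kappa(ayw)=\kappa(xyw)$. Either way, $w\in Z$. Since $S$ is connected by strong chords, $Z$ is empty. □

**Lemma 16** *If two chords are apart, then they do not cross in $\pi$, no $I\in\mathcal I(S)$ contains exactly one end of each, and their minor is at most $\tau^5$ in absolute value.*

**Proof:** Suppose that $ax$ and $by$ violate one of the three conclusions. By Lemma 15 they are locked, with colour $c$. Let $v$ be the node where the paths between $a,x,b$ meet, and let $v'$ be the corresponding node for $a,b,y$. Then $v\ne v'$.

Consider a node strictly between $v$ and $v'$. Every triple of its branches which includes the branches of $a$ and $b$ has colour $c$. These two branches therefore form a side of a split. So the node is not prime, and it is uniform with colour $c$. If $v$ or $v'$ is uniform, it also has colour $c$. Adjacent uniform nodes have different colours, so one of $v,v'$ is prime. By symmetry assume it is $v$, and let $X_0$ be its branch containing $b$ and $y$.

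We will choose one leaf from every other branch of $v$, including $a$ and $x$. We will divide the chosen leaves into two nonempty classes, so that each chord joining the classes is locked with some chord in $X_0$. For the first conclusion, classify the leaves by their side of $by$ in $\pi$. For the second, classify them by membership of $I$. In both cases Lemma 15 applies.

For the third conclusion, consider the rows $(C_{zw})_{w\in X_0}$. The rows of $a$ and $x$ each have an entry of size at least $\tau^5/2$. By Lemma 14, we can choose the other leaves so that each row has an entry of size at least $\tau^7/4$.

Measure the distance between two rows by the sine of the angle between the lines they span. This satisfies the triangle inequality. It equals the Euclidean norm of their vector of $2\times2$ minors, divided by the product of their norms. So $a$ and $x$ are at distance more than $\tau^5/n$. Join two chosen leaves if their distance is at most $\tau^5/n^2$, and let the first class be the component of $a$. It does not contain $x$. Rows from different classes have a minor of size at least $\tau^{19}/(16n^3)\ge\tau^{20}$, so Lemma 15 applies again.

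At least three leaves were chosen, so some class has at least two. Let $i,k$ be in that class and let $j$ be in the other. Because $ij$ is locked with a chord in $X_0$, the colour $\kappa(bij)$ equals $\kappa(bkj)$ or $\kappa(bik)$. Similarly, $\kappa(bkj)$ equals $\kappa(bij)$ or $\kappa(bik)$. In every case $\kappa(bij)=\kappa(bkj)$, that is, $\kappa(ik,bj)=0$. So this class gives a nontrivial split of the branches of the prime node $v$, which is a contradiction. □

**Observation 17** *Every $I\in\mathcal I(S)$ is an interval of $\pi_S$.*

**Proof:** Let $e\subseteq I$ and $f\subseteq S\setminus I$ be chords. We show that they do not cross in $\pi_S$. This is clear if they are apart. By Lemma 16, no other pairing of their quartet is apart. The remaining possibility is that their four ends lie in different branches of one node. Since $I$ is a side of a split, that node is not prime. It is therefore uniform, and $\pi_S$ agrees with $\pi$ on the quartet. □

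Say that a tournament $s$ *respects* $T(S)$ if $\mathrm{cr}_s(e,f)=0$ whenever $e$ and $f$ are apart. This is true of $\pi_S$, and by Lemma 16 it is true of $\pi$ and of every solution. For such $s$, the pattern on four leaves from different branches of a node depends only on the branches.

For each branch $X$, choose a *representative* $r\in X$ and a leaf $b\notin X$ so as to maximise $|C_{rb}|$. This maximum is at least $\tau$.

**Observation 18** *Let $s$ respect $T(S)$, and put $A=A^s$. For each branch $X$ with representative $r$, there are numbers $f_x\in[-1,1]$ such that $|A_{xy}-f_xA_{ry}|\le\tau^4$ for all $x\in X$ and $y\notin X$. Consequently, if $x$ and $y$ lie in different branches of a node, with representatives $i$ and $j$, then*

$$|A_{xy}-f_xf_yA_{ij}|\le2\tau^4. \tag{6}$$

**Proof:** Take $f_x=A_{xb}/A_{rb}$. Since $s$ respects $T(S)$, the minors of $A$ between $X$ and its complement equal those of $C$ up to sign. Divide the bound of Lemma 16 by $|A_{rb}|$. □

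#### 2.4.4 The structure of a prime node

A *module* of a graph is a set of vertices which all have the same neighbours outside the set. We use the following theorem of Gallai [13].

*Let $H$ be a graph with at least two vertices, such that $H$ and its complement are both connected. Then the maximal proper modules of $H$ partition its vertices. Any two edges which join different parts are linked by a sequence of edges in which consecutive terms have the form $ij,ik$, with $jk$ a non-edge.*

Such a graph also contains an induced path on four vertices [23].

**Lemma 19** *At a prime node, one of the representatives, which we call $0$, has the following property. There are a number $\lambda$ and a graph $h$ on the other representatives such that*
$$|C_{jk}-\lambda(-1)^{h_{jk}}C_{0j}C_{0k}|\le\tau^2$$
*for all distinct $j,k\ne0$. Moreover, $\pi^0+h$ and $\pi_S^0+h$ are both transitive on these representatives.*

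**Proof:** By connectedness, some branch is joined to two others by strong chords. Let $0$ be its representative. Lemma 14 and (6) give $|C_{0j}|\ge\tau^3/2-2\tau^4\ge\tau^4$ for every other representative $j$.

Put $w_{jk}=C_{jk}/(C_{0j}C_{0k})$ and $\kappa_{jk}=\kappa(0jk)$. Then $|w_{jk}|\le\tau^{-8}$. The pairing $\{0i,jk\}$ has product $C_{0i}C_{0j}C_{0k}w_{jk}$, and $\kappa(0i,jk)=\kappa_{ij}+\kappa_{ik}$. By Observation 13,

$$\kappa_{ij}\ne\kappa_{ik}\quad\text{implies that } w_{jk}\text{ is within }\tau^{30}\text{ of } w_{ij}\text{ or of }w_{ik}. \tag{7}$$

**Case 1: the sorted values $w_{jk}$ have no gap longer than $\tau^3$.** They are then all within $n^2\tau^3\le\tau^2$ of a single number $\lambda$. Take $h=0$. Transitivity holds because $\pi$ and $\pi_S$ are cyclic orders.

**Case 2: there is such a gap.** Let $H$ be the graph of pairs whose values lie above the gap. By (7), $\kappa_{ij}=\kappa_{ik}$ whenever $ij$ and $ik$ are on one side of the gap and $jk$ is on the other. So each component of $H$, and each component of its complement, is a side of a split. Both graphs have an edge and the node is prime. Hence both are connected.

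Apply Gallai's theorem to both graphs, which have the same modules. Between different maximal modules, $\kappa_{jk}$ takes one value $c$ on the edges of $H$ and one value $c'$ on its non-edges. Each maximal module is therefore a side of a split, and so it is a single vertex. Also $c\ne c'$, since otherwise every partition of the branches would be a split.

If $ij$ and $ik$ are on one side of the gap and $jk$ is on the other, then $\kappa(0j,ik)$ and $\kappa(0k,ij)$ are both nonzero. So $|w_{ij}-w_{ik}|\le\tau^{30}$. Gallai's sequences can be taken to have fewer than $n^2$ terms. Hence $w$ is within $\tau^{29}$ of one of its values $\alpha$ on $H$, and within $\tau^{29}$ of one of its values $\beta$ off $H$, where $\alpha-\beta>\tau^3$.

Let $i,j,k,l$ be an induced path of $H$. By additivity, $\kappa(ij,kl)=\kappa(ik,jl)=c+c'\ne0$. So $|w_{ij}w_{kl}-w_{ik}w_{jl}|\le\tau^{26}$. This gives $|\alpha^2-\beta^2|\le5\tau^{21}$, and hence $|\alpha+\beta|\le5\tau^{18}$.

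Choose $u\in K$ on which the functionals $c$ and $c'$ differ, and put $h_{jk}=u(0jk)$. Then $h$ is $H$ or its complement. The required estimate holds with $\lambda=\alpha$ or $\lambda=-\alpha$.

On pairings of representatives, $\kappa$ takes only the values $0$ and $c+c'$. So the solutions take at most two patterns on each of their quartets, and by (4) no solution twists any of them. In particular, the algorithm ordered this node according to its solution $t$. Thus $\pi_S^0$ is $t^0$ or its reverse. Finally, $\pi+u$ and $t+u$ are solutions, so $\pi^0+h$ and $t^0+h$ are transitive by (2) and Observation 5. □

### 2.5 Step 5: Form the hypothesis

By Observation 17 and Lemma 12, we can combine the orders $\pi_S$ into a cyclic order $\pi'$ of all the leaves which is equivalent to $\pi$. Let $\nu=P[\hat C,\pi']$. This function may take negative values, so we must round it to a distribution.

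Number the leaves along $\pi'$. For even $n$, the formula for the Pfaffian of a sum [25, Lemma 4.2] gives
$$2^n\nu(\sigma)=\mathrm{Pf}\big(1+(-1)^{i+j-1}\sigma_i\sigma_j\hat C_{ij}\big)_{i<j}.$$
For odd $n$, append an index with $\sigma_{n+1}=0$. This is an identity of multilinear polynomials. Setting $\sigma_{m+1}=\cdots=\sigma_n=0$ on the right therefore gives $2^m$ times the marginal $\nu(\sigma_1,\ldots,\sigma_m)$. So these marginals can be computed in polynomial time.

The hypothesis $\mu'$ draws the spins in order. It chooses $\sigma_m$ with probability proportional to $\max(0,\nu(\sigma_1,\ldots,\sigma_m))$, or uniformly if both of these numbers are zero. It can be sampled and evaluated in polynomial time.

**Lemma 20** $\|\mu-\mu'\|\le2n\|\mu-\nu\|$.

**Proof:** Replace the conditional distributions of $\mu$ by those of $\mu'$, one position at a time. This bounds $\|\mu-\mu'\|$ by the sum over $m$ of the expected distance, under $\mu$, between the two conditional distributions of $\sigma_m$.

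Fix a prefix of length $m-1$. Let $p$ be the pair of $\mu$-marginals of its two extensions, and let $p'$ be the pair of truncated $\nu$-marginals. The prefix contributes
$$\|p\|\cdot\Big\|\frac{p}{\|p\|}-\frac{p'}{\|p'\|}\Big\|\le2\|p-p'\|,$$
and the same bound holds if $p$ or $p'$ is zero. Neither truncation nor taking marginals increases the distance from $\mu$. So each position contributes at most $2\|\mu-\nu\|$. □

### 2.6 Proof of Theorem 2

All five steps take polynomial time. We will transform $\mu$ into $\nu$ at small cost.

First set $C_e=0$ for every chord joining two related sets, and call the new matrix $\tilde C$. By Lemma 6 this costs at most $2n^2\tau$.

Next we change the current tournament $s$, which is initially $\pi$, by flips. Each flipped set will be a union of branches at a node of some $T(S)$. Such a flip does not change crossings between chords of different related sets. It also preserves the property that $s$ respects $T(S)$, because one of any two chords that are apart lies within a single branch of that node. Flipping $S$ itself costs nothing, and Observation 18 shows that Lemma 7 applies to a single branch with $\gamma=\tau^4$.

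Our aim is to make $(s+\pi')(ijk)=0$ for every triple inside a related set of size at least four. Both tournaments respect $T(S)$. So this value depends only on the node at which the triple meets and on the three branches involved. We treat the nodes one at a time.

*At a uniform node*, $s$ and $\pi'$ order the branches in the same way up to reflection. The value is therefore the same for all triples meeting there. If it is 1, flip $S$ and every branch. The net effect is to add the complete multipartite graph on the branches. Among the triples of $S$, this changes exactly those meeting at the node.

*At a prime node*, take $0$, $\lambda$ and $h$ from Lemma 19, and put $A=A^s$. For the other representatives, that lemma says that
$$|A_{jk}-\lambda(-1)^{(s^0+h)_{jk}}A_{0j}A_{0k}|\le\tau^2.$$
Suppose that $s^0+h$ is transitive, as it is initially, and that $i$ and $j$ are adjacent in it. On the columns of the remaining representatives, including $0$, rows $i$ and $j$ of $A$ are then within $\tau^2$ of $A_{0i}$ and $A_{0j}$ times a common vector. By (6), Lemma 7 applies to the union $X_i\cup X_j$ of their branches with $\gamma=\tau^2+2\tau^4\le\tau$.

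Flip $X_i\cup X_j$, then $X_i$, then $X_j$. The net effect is to add the complete bipartite graph between $X_i$ and $X_j$. This exchanges $i$ and $j$ in $s^0+h$, and changes no triple of $S$ meeting at another node. Repeating such exchanges, we sort $s^0+h$ into $(\pi')^0+h$, which is transitive by Lemma 19. Then $(s+\pi')(0jk)=0$ for all representatives $j,k$. Since $u(ijk)=u(0ij)+u(0jk)+u(0ik)$ for every graph $u$, the value is now zero on all triples meeting at this node.

A node of degree $d$ needs at most $2d^2$ flips, and the degrees of the internal nodes sum to at most $3n$. So there are at most $18n^2$ flips, with total cost at most $9n^4\tau$.

By (2), $s$ and $\pi'$ now agree on all crossings inside a related set. They also agree on crossings between chords of different related sets, because $\pi'$ is equivalent to $\pi$. Hence $P[\tilde C,s]=P[\tilde C,\pi']$. Finally, changing $\tilde C$ to $\hat C$ costs at most $2n^2\tau$.

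The total cost is at most $10n^4\tau$. By (3), $\|\mu-\nu\|\le20n^4\tau$. By Lemma 20, $\|\mu-\mu'\|\le40n^5\tau\le\epsilon$. □

The proof also gives information about the order itself. Comparing the moments of $\mu$ and $\nu$ on a quartet shows that the pairings which cross in $\pi$ and in $\pi'$ have products within $\epsilon$. So $\pi'$ is correct on every quartet whose true crossing product differs from the other two products by more than $\epsilon$.

## References

[1] M. Aizenman, H. Duminil-Copin, V. Tassion and S. Warzel, Emergent planarity in two-dimensional Ising models with finite-range interactions, arXiv:1801.04960.

[2] A. Anandkumar and R. Valluvan, Learning loopy graphical models with latent variables: efficient methods and guarantees, arXiv:1203.3887.

[3] M. Blum, M. Luby and R. Rubinfeld, Self-testing/correcting with applications to numerical problems, *J. Comput. System Sci.* **47** (1993) 549–595.

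[4] A. Bouchet, Reducing prime graphs and recognizing circle graphs, *Combinatorica* **7** (1987) 243–254.

[5] A. Boussaïri and B. Chergui, A transformation that preserves principal minors of skew-symmetric matrices, *Linear Algebra Appl.* **485** (2015).

[6] G. Bresler, F. Koehler and A. Moitra, Learning restricted Boltzmann machines via influence maximization, *Proc. 51st ACM Symposium on Theory of Computing* (2019).

[7] D. Choo, Y. Dagan, C. Daskalakis and A.V. Kandiros, Learning and testing latent-tree Ising models efficiently, arXiv:2211.13291.

[8] M. Cryan, L.A. Goldberg and P.W. Goldberg, Evolutionary trees can be learned in polynomial time in the two-state general Markov model, *SIAM J. Comput.* **31** (2001) 375–397.

[9] J. Cummings, E. Gross, B. Hollering, S. Martin and I. Nometa, The Pfaffian structure of CFN phylogenetic networks, arXiv:2312.07450.

[10] W.H. Cunningham and J. Edmonds, A combinatorial decomposition theory, *Canad. J. Math.* **32** (1980) 734–765.

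[11] M. Farach and S. Kannan, Efficient algorithms for inverting evolution, *Proc. 28th ACM Symposium on Theory of Computing* (1996) 230–236.

[12] P. Galashin and P. Pylyavskyy, Ising model and the positive orthogonal Grassmannian, *Duke Math. J.* **169** (2020).

[13] T. Gallai, Transitiv orientierbare Graphen, *Acta Math. Acad. Sci. Hungar.* **18** (1967) 25–66.

[14] P. Gambette, V. Berry and C. Paul, Quartets and unrooted phylogenetic networks, *J. Bioinform. Comput. Biol.* **10** (2012).

[15] J. Groeneveld, R.J. Boel and P.W. Kasteleyn, Correlation-function identities for general planar Ising systems, *Physica A* **93** (1978) 138–154.

[16] P. Jordan and E. Wigner, Über das Paulische Äquivalenzverbot, *Z. Phys.* **47** (1928) 631–651.

[17] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R.E. Schapire and L. Sellie, On the learnability of discrete distributions, *Proc. 26th ACM Symposium on Theory of Computing* (1994) 273–282.

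[18] J.C.M. Keijsper and R.A. Pendavingh, Reconstructing a phylogenetic level-1 network from quartets, arXiv:1308.5206.

[19] R. Loewy, Principal minors and diagonal similarity of matrices, *Linear Algebra Appl.* **78** (1986) 23–64.

[20] E. Mossel and S. Roch, Learning nonsingular phylogenies and hidden Markov models, *Ann. Appl. Probab.* **16** (2006) 583–614.

[21] V. Moulton and T. Wu, Planar rooted phylogenetic networks, arXiv:2203.10156.

[22] J.A. Rhodes, H. Baños, J. Xu and C. Ané, Identifying circular orders for blobs in phylogenetic networks, arXiv:2402.11693.

[23] D. Seinsche, On a property of the class of $n$-colorable graphs, *J. Combin. Theory Ser. B* **16** (1974) 191–193.

[24] J. Spinrad, Recognition of circle graphs, *J. Algorithms* **16** (1994) 264–282.

[25] J.R. Stembridge, Nonintersecting paths, Pfaffians, and plane partitions, *Adv. Math.* **83** (1990) 96–131.

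[26] G. Valiant, Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem, *J. ACM* **62** (2015).

## 3 Appendix

### 3.1 Proof of Theorem 3

As in [17, 20], we embed a noisy parity in the model. Let $L$ be a set of $k$ leaves, where $k\ge4$ is even. We show that both classes contain the distribution

$$\mu_L(\sigma)=2^{-n}(1+b\,\sigma_L),\qquad b=32^{2-k}.$$

We use a gadget with input node $u$ and output nodes $x'$ and $y'$. We write the same letter for a node and its spin, and every reticulation chooses its two parents with equal probability. Put $m=(1+u)/2$.

- The node $h$ is a child of $u$, along an asymmetric edge which transmits $u$ or $+1$ with equal probability. Given $u$, its mean is $m$.
- The nodes $x$ and $y$ are reticulations with parents $h$ and $u$. The edges from $h$ copy the spin. The edges from $u$ transmit $-u$ or $-1$ with equal probability.
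- The node $s$ is a child of $h$ with flip probability $1/2$, so its spin is uniform and independent of $u,h,x,y$.
- The reticulation $x'$ has parents $x$ and $s$, and the reticulation $y'$ has parents $y$ and $s$. The edge from $s$ to $y'$ has flip probability $9/16$. The other three edges copy the spin.

Given $u$ and $h$, the spins $x$ and $y$ are independent with mean $(h-m)/2$. Given $u$ alone, they have mean zero, and $\mathrm E[xy\mid u]=(1-m^2)/4=(1-u)/8$. So $x'$ and $y'$ have conditional mean zero, and
$$\mathrm E[x'y'\mid u]=\frac14\Big(\frac{1-u}{8}-\frac18\Big)=-\frac{u}{32}.$$
Thus $\Pr(x',y'\mid u)=(1-ux'y'/32)/4$. The gadget can be drawn with the cycle $u,x,x',s,y',y$ as its boundary and $h$ inside.

Form a chain of $k-2$ gadgets, in which the output $y'$ of each is copied to the input of the next. The first input is the root. Attach the leaves of $L$, by copying edges, to the root, to every $x'$, and to the last $y'$. Attach the other leaves to the root with flip probability $1/2$. The network is planar. Summing over the intermediate inputs shows that its distribution is $\mu_L$. This deals with class (a).

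For class (b), add a new root $z$, joined to the old root with flip probability $1/2$. Replace each asymmetric edge by a reticulation which chooses between $u$ and $z$, followed by an edge which copies or negates as appropriate. All edges are now symmetric, and deleting $z$ leaves a planar network. The output is distributed as $z\sigma$, where $\sigma$ has distribution $\mu_L$ and is independent of $z$. Since $k$ is even, this distribution is again $\mu_L$.

A uniform example for a parity, together with its label under noise rate $1/4$, has distribution $2^{-n}(1+\sigma_L/2)$. Here $L$ consists of the relevant variables and the label. By multiplying the label by up to three new random variables, we may assume that $k=|L|$ is even and at least four. Adding further noise to the label gives samples from $\mu_L$.

Run the supposed learner with $\epsilon=b/8$, obtaining $\mu'$. The sign of $\mu'(\sigma)-2^{-n}$ can differ from $\sigma_L$ only where $|\mu'(\sigma)-\mu_L(\sigma)|\ge b2^{-n}$. This happens for at most one eighth of all $\sigma$.

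We finish by self-correction [3]. Compare this sign at a uniformly random $\sigma$ with its value after negating $\sigma_i$. With probability at least $3/4$, the comparison reveals whether $i\in L$. Taking majorities recovers $L$ in time $\mathrm{poly}(n,2^k)$. □

The gadget uses edges which tend to reverse the spin. It remains open whether asymmetric planar networks can be learned in polynomial time when every transition matrix has nonnegative determinant.
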